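# A Short Proof that Re-training, Cooling and Posterior Folding Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwowski and Douglas (2025) relate three ways of sharpening a goal-conditioned policy: re-training it on its own actions, lowering the temperature, and folding the posterior into the reward. We give a short proof of their equivalence theorem. Its stochastic part is a substitution. Its deterministic part follows from one telescoping product, after which each procedure is a one-line recurrence on trajectories. The proof covers all priors and allows rewards equal to $-\infty$. The printed statement needs two corrections to be true: one index is off by one, and the folded posterior must be measured relative to the prior. We show that the corrected theorem contains the case treated by the original proof, and we also solve the uncorrected recursions for deterministic dynamics.

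## 1 INTRODUCTION

A generative model of actions becomes a policy once it is conditioned on success. To make that policy more ambitious, one can condition it again, multiply the reward by a large constant, or add its log-probabilities to the reward. The main theorem of Karwowski and Douglas (2025), henceforth KD, says that in a deterministic environment these operations produce the same policies. Two of them agree in every environment.

The difficulty of proving this depends on what one keeps track of. The original argument asks:

> *(1) What does an update do to the reward and the soft value of a single step?*

We ask instead:

> *(2) What does an update do to the weight of a whole trajectory?*

KD's running example shows why the second question is easier.

**Example 1.1 (Mountain race, by trajectories).** An agent makes two binary choices under a uniform prior and is rewarded only at the end. The four trajectories succeed with probabilities
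$$L=\left(1,\ 0,\ \tfrac34,\ \tfrac34\right).$$
The goal-conditioned policy makes its first choice with probabilities $(\frac25,\frac35)$. It makes its second with probabilities $(1,0)$ on the first branch and $(\frac12,\frac12)$ on the other.

Add the logarithms of these probabilities to the reward. The two opening moves, which had reward $0$, now have rewards $\log\frac25$ and $\log\frac35$. So the new reward is not a rescaling of the old one, even up to a constant in each state. But the new success probabilities of the four trajectories are
$$\left(\tfrac25,\ 0,\ \tfrac9{40},\ \tfrac9{40}\right)=\tfrac25\,L^2 .$$
On trajectories, folding has halved the temperature.

### 1.1 Contributions and outline

We turn this observation into a proof of the whole theorem. Section 2 credits the ingredients, Section 3 fixes notation, and Section 4 states the only lemma we need. Section 5 contains:

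- the equivalence theorem for arbitrary priors (Theorem 5.5);
- a two-action counterexample to the literal printed statement (Example 5.6);
- an account of what the printed definitions do satisfy (Corollary 5.7 and Proposition 5.8).

Section 6 compares the two proofs. Proofs are collected in Appendix A. The proof of the theorem consists of A.1 and A.2 alone and uses no outside result.

## 2 RELATED WORK

**Incoherence** was introduced by Douglas et al. (2024), who proposed repeated re-training as a remedy. The four policy sequences below and their correspondence are due to KD (Section 5.1, "Optimisation pressure, thrice"). Theirs is the only earlier proof of the full correspondence that we know of.

**Control as inference** is surveyed by Levine (2018). He explains that a prior can be moved into the reward, and that under deterministic dynamics the posterior policy generates the posterior over trajectories. The latter fact is essentially our Lemma 4.2, which is therefore not new. KD state a version of it in their Section 4, but do not use it for the equivalence.

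**Weight pushing** (Mohri, 1997) is the same normalisation in the language of weighted graphs. Takimoto and Warmuth (2003) use it to carry out multiplicative updates on paths by updating edges. Their scheme with a fixed loss is, in different terminology, the equality between re-training and cooling. It is the closest precedent for our method.

**Log-ratio rewards** appear in Rafailov et al. (2024). They telescope the logarithm of posterior over prior along a token sequence and obtain the return up to a constant, an instance of potential-based shaping (Ng et al., 1999). We use the same ratio to correct the definition of folding.

**Iterated re-training** on curated samples is related to a regularisation strength of $1/n$ after $n$ rounds by Ferbach et al. (2024), in a setting without sequential structure. Russo (2026) describes one round of success conditioning as a trust-region step. Štrupl et al. (2021) and Brun and Sun (2026) prove convergence of reward-weighted regression and of success conditioning, respectively.

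## 3 PRELIMINARIES

We consider a Markov decision process with finite state and action sets $S$ and $A$, transition kernel $\tau$, times $0,\dots,T$, and reward $r:S\times A\to[-\infty,0]$. No proof below uses the finiteness of $S$. Posteriors depend on the remaining time, so we count the time as part of the state. We use $e^{-\infty}=0$ and $\log 0=-\infty$.

Fix any prior policy $p(a|s)$. An action of prior probability zero also has probability zero under every policy constructed below. We therefore omit such actions from all sums and trajectories, which lets us divide by $p$.

Given a reward $\rho$, each step independently *succeeds* with probability $e^{\rho(s_t,a_t)}$, an event written $\mathcal O_t=1$. *Goal conditioning* a policy $q$ on $\rho$ gives the policy $q(a_t|s_t,\mathcal O_{t:T}=1)$. Where the conditioning event has probability zero, we let this policy equal $p$.

Operations on functions are pointwise. We write $f\propto g$ if $f=cg$ for a constant $c>0$.

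## 4 CONDITIONING ALONG TRAJECTORIES

We begin by writing out Bayes' rule.

**Definition 4.1 (Normalisation).** For a *weight* $w:S\times A\to[0,\infty)$, put $Z_w=1$ at time $T+1$, and at earlier times
$$Z_w(s)=\sum_a w(s,a)\,\mathbb E_{s'\sim\tau(s,a)}Z_w(s'),\qquad N(w)(a|s)=\frac{w(s,a)\,\mathbb E_{s'\sim\tau(s,a)}Z_w(s')}{Z_w(s)}.$$
If $Z_w(s)=0$, put $N(w)(\cdot|s)=p(\cdot|s)$. Thus $N(w)$ is always a policy.

Take $w=qe^\rho$. By the law of total probability, $Z_w(s)$ is the probability that all remaining steps succeed under $q$. Its summand is the probability that this happens and the first action is $a$. Hence **goal conditioning $q$ on $\rho$ gives $N(qe^\rho)$**.

Multiplying $w$ by a constant $c>0$ multiplies the numerator and the denominator at time $t$ by $c^{T-t+1}$, so $N(cw)=N(w)$. Adding a constant to a reward therefore changes no posterior. In particular, we may let auxiliary rewards take positive values.

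Now let the dynamics be deterministic, and fix a starting state $s=s_t$. On the trajectories $\xi=(s_t,a_t,\dots,s_T,a_T)$ from $s$, define
$$\overline w(\xi)=\prod_{u=t}^T w(s_u,a_u),\qquad R(\xi)=\sum_{u=t}^T r(s_u,a_u).$$
Then $\overline{vw}=\overline v\,\overline w$ and $\overline{e^r}=e^R$. For a policy $\pi$, the function $\overline\pi$ is the probability distribution of its trajectory.

**Lemma 4.2 (Telescoping).** *For deterministic dynamics, every weight $w$ and every starting state $s$ satisfy*
$$Z_w(s)\,\overline{N(w)}=\overline w .$$
*In particular, $\overline{N(w)}\propto\overline w$ if $\overline w\not\equiv0$, and $Z_w(s)=0$ otherwise.*

## 5 RE-TRAINING, COOLING AND FOLDING

The first two constructions are exactly those of KD.

**Definition 5.1 (Re-training).** Let $\pi^{\mathcal G}_0=p$ and $\pi^{\mathcal G}_{k+1}=N(\pi^{\mathcal G}_k e^r)$.

**Definition 5.2 (Temperature).** For an inverse temperature $\alpha>0$, let $\pi_\alpha=N(pe^{\alpha r})$.

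The other two keep the prior fixed and change the reward. The first adds the latest posterior to the original reward, while the second accumulates all the posteriors.

**Definition 5.3 (Folding).** Let $\pi^{\mathcal F}_0=p$, $r_0=r$, and
$$\pi^{\mathcal F}_{k+1}=N(pe^{r_k}),\qquad r_{k+1}=r+\log\frac{\pi^{\mathcal F}_{k+1}}{p}.$$

**Definition 5.4 (Cumulative folding).** Let $r_0=r$, and
$$\pi^{\mathcal H}_{k}=N(pe^{r_k}),\qquad r_{k+1}=r_k+\log\frac{\pi^{\mathcal H}_{k}}{p}.$$

These differ from the printed definitions in two respects.

- **The index.** KD's definition gives the posterior of the cumulative reward $r_k$ the index $k+1$. Their proof gives it the index $k$, and we follow the proof.
- **The prior.** KD add $\log\pi$ where we add $\log(\pi/p)$. Their proofs are carried out for uniform $p$, where the difference is an irrelevant constant. For other priors, adding $\log\pi$ counts $p$ twice, once as the prior and once inside $\pi$.

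We write $\tilde\pi^{\mathcal F}$ and $\tilde\pi^{\mathcal H}$ for the sequences as printed. Both have $\tilde\pi_0=p$, $\tilde r_0=r$ and $\tilde\pi_{k+1}=N(pe^{\tilde r_k})$. Their reward updates are, respectively,
$$\tilde r_{k+1}=r+\log\tilde\pi^{\mathcal F}_{k+1},\qquad \tilde r_{k+1}=\tilde r_k+\log\tilde\pi^{\mathcal H}_{k+1}.$$

### 5.1 Equivalence and corollaries

**Theorem 5.5 (KD's equivalence).** *Let $p$ be any prior, $r$ any non-positive reward, and $k\ge0$ an integer. For deterministic dynamics and $\alpha(k)=2^k$,*
$$\pi_{\alpha(k)}=\pi^{\mathcal G}_{2^k}=\pi^{\mathcal F}_{2^k}=\pi^{\mathcal H}_k .$$
*For arbitrary dynamics, $\pi^{\mathcal F}_k=\pi^{\mathcal G}_k$.*

The equalities hold at every state and time, reachable or not. The proof also gives $\pi_n=\pi^{\mathcal G}_n$ for every integer $n\ge1$ in the deterministic case.

Neither correction can be dropped.

**Example 5.6.** Consider a single decision between two actions that succeed with probabilities $1$ and $\frac12$. For $k=1$, the four printed policies give the first action the following probabilities (see Appendix B).

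| prior | $\pi_2$ | $\pi^{\mathcal G}_2$ | $\tilde\pi^{\mathcal F}_2$ | $\tilde\pi^{\mathcal H}_1$ |
|---|---|---|---|---|
| $(\frac12,\frac12)$ | $4/5$ | $4/5$ | $4/5$ | $2/3$ |
| $(\frac23,\frac13)$ | $8/9$ | $8/9$ | $16/17$ | $4/5$ |

The first row isolates the index error. The second shows the extra copy of the prior as well.

The corrections lose nothing from the case that KD's proof treats.

**Corollary 5.7 (Printed recursions, uniform prior).** *If $p$ is uniform, then $\tilde\pi^{\mathcal F}_k=\pi^{\mathcal F}_k$ and $\tilde\pi^{\mathcal H}_{k+1}=\pi^{\mathcal H}_k$. Hence Theorem 5.5 holds for the printed recursions, indexed as in KD's proof.*

This also covers the reading in which $(p,r)$ is replaced by the uniform prior and the reward $r+\log p$ before all four constructions begin, since that reward is again non-positive.

For a general prior, Lemma 4.2 shows that the printed recursions cool the prior along with the reward.

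**Proposition 5.8 (Printed recursions, any prior).** *For deterministic dynamics, $n\ge1$ and $k\ge0$,*
$$\tilde\pi^{\mathcal F}_n=N(p^ne^{nr}),\qquad \tilde\pi^{\mathcal H}_{k+1}=\tilde\pi^{\mathcal F}_{2^k}.$$
*For $n\ge2$, we have $\tilde\pi^{\mathcal F}_n=\pi^{\mathcal G}_n$ if and only if, from each state, all trajectories of finite return have the same prior probability.*

## 6 DISCUSSION

**Comparison with the original proof.** KD reduce to a uniform prior and compare the sequences in pairs, in three lemmas. Each combines an induction over rounds with a backward induction over time. Here the horizon is dealt with once, in Lemma 4.2. Normalisers from different rounds are never compared, and no reduction of the prior is needed. What remains is a substitution and the recurrences $x\mapsto xe^R$ and $x\mapsto x^2$.

Working with trajectories also closes a gap. The original induction uses $r_k=2^kr$ at each step, up to terms that do not depend on the action. Example 1.1 shows that this can fail once there are two decisions. The identity does hold, up to a constant, after summing along a trajectory, and that is all the theorem needs.

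**Limitations and future work.** Like the original proof, ours assumes a finite horizon and finitely many actions. Determinism is needed so that $\mathbb E_{s'}Z_w(s')$ cancels against the denominator of the next step. It cannot simply be removed: KD give a stochastic example with $\pi^{\mathcal G}_2\ne\pi_2$. Bounding the uncancelled factors might give an approximate equivalence for nearly deterministic environments.

## A PROOFS

### A.1 Proof for Section 4

**Lemma 4.2.** *For deterministic dynamics, $Z_w(s)\,\overline{N(w)}=\overline w$. In particular, $\overline{N(w)}\propto\overline w$ if $\overline w\not\equiv0$, and $Z_w(s)=0$ otherwise.*

*Proof.* At each step of a trajectory, Definition 4.1 gives
$$Z_w(s_u)\,N(w)(a_u|s_u)=w(s_u,a_u)\,Z_w(s_{u+1}).$$
This holds even if $Z_w(s_u)=0$, because the right side is one of the non-negative summands of $Z_w(s_u)$. Applying it for $u=t,\dots,T$ in turn gives
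$$Z_w(s)\,\overline{N(w)}(\xi)=\overline w(\xi)\,Z_w(s_{T+1})=\overline w(\xi).$$
The last claim follows because $\overline{N(w)}$ is a probability distribution. ∎

### A.2 Proof of Theorem 5.5

**Theorem 5.5.** *For arbitrary dynamics, $\pi^{\mathcal F}_k=\pi^{\mathcal G}_k$. For deterministic dynamics, $\pi_{2^k}=\pi^{\mathcal G}_{2^k}=\pi^{\mathcal F}_{2^k}=\pi^{\mathcal H}_k$.*

*Proof.* In Definition 5.3, $pe^{r_k}=\pi^{\mathcal F}_ke^r$ for every $k\ge0$. So $\pi^{\mathcal F}_{k+1}=N(\pi^{\mathcal F}_ke^r)$, which is the recursion defining $\pi^{\mathcal G}$. Both sequences start at $p$, so they are equal for any dynamics.

Now let the dynamics be deterministic, and fix a state $s$. Every weight in Definitions 5.1–5.4 vanishes wherever $e^r$ does. So if $e^R\equiv0$, each has $Z_w(s)=0$, and all the policies equal $p$ at $s$.

Otherwise, apply Lemma 4.2 to Definitions 5.2, 5.1 and 5.4. Writing $R_k$ for the sum of the cumulative reward $r_k$ along a trajectory, we get
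$$\overline{\pi_\alpha}\propto\overline p\,e^{\alpha R},\qquad 
\overline{\pi^{\mathcal G}_{n+1}}\propto\overline{\pi^{\mathcal G}_n}\,e^R,\qquad 
\overline{\pi^{\mathcal H}_k}\propto\overline p\,e^{R_k},$$
and the last of these gives
$$e^{R_{k+1}}=e^{R_k}\,\overline{\pi^{\mathcal H}_k}\big/\,\overline p\ \propto\ e^{2R_k}.$$
The lemma gives proportionality in every round because, inductively, each $\overline w$ involved has the same non-empty support as $e^R$. Solving the two recurrences yields
$$\overline{\pi^{\mathcal G}_n}\propto\overline p\,e^{nR}\quad(n\ge1),\qquad e^{R_k}\propto e^{2^kR}.$$
Thus $\overline{\pi_{2^k}}$, $\overline{\pi^{\mathcal G}_{2^k}}$ and $\overline{\pi^{\mathcal H}_k}$ are probability distributions proportional to $\overline p\,e^{2^kR}$, so they are equal. Their first-action marginals are the three policies at $s$. ∎

### A.3 Proofs for the printed recursions

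*Proof of Corollary 5.7.* For either kind of folding, we show by induction that $r_k$ and $\tilde r_k$ differ by a constant. They agree for $k=0$. If they differ by a constant, then $N(pe^{r_k})=N(pe^{\tilde r_k})$. The terms added in the next update then differ by the constant $-\log p=\log|A|$, which completes the induction. The equality of posteriors reads $\pi^{\mathcal F}_{k+1}=\tilde\pi^{\mathcal F}_{k+1}$ in one case and $\pi^{\mathcal H}_k=\tilde\pi^{\mathcal H}_{k+1}$ in the other. Finally, $\pi^{\mathcal F}_0=p=\tilde\pi^{\mathcal F}_0$. ∎

*Proof of Proposition 5.8.* Fix $s$. As in A.2, all the policies equal $p$ at $s$ if $e^R\equiv0$, so assume otherwise. Put $w=pe^r$.

We have $\tilde\pi^{\mathcal F}_1=N(w)$ and $\tilde\pi^{\mathcal F}_{n+1}=N(w\tilde\pi^{\mathcal F}_n)$ for $n\ge1$. By Lemma 4.2,
$$\overline{\tilde\pi^{\mathcal F}_n}\propto\overline w^{\,n}\propto\overline{N(w^n)}.$$
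The cumulative weights $w_k=pe^{\tilde r_k}$ satisfy $w_0=w$ and $w_{k+1}=w_kN(w_k)$. Hence $\overline{w_{k+1}}\propto\overline{w_k}^{\,2}$, and
$$\overline{\tilde\pi^{\mathcal H}_{k+1}}\propto\overline{w_k}\propto\overline w^{\,2^k}.$$
Taking first-action marginals proves both formulas.

Finally, $\tilde\pi^{\mathcal F}_n=\pi^{\mathcal G}_n$ holds exactly when $\overline p^{\,n}e^{nR}\propto\overline p\,e^{nR}$ from every such $s$. This says that $\overline p^{\,n-1}$ is constant on $\{R>-\infty\}$, which for $n\ge2$ is the stated condition. ∎

## B EXAMPLE 5.6 EXPLICIT CALCULATION

Let $\theta=p(a_1)/p(a_2)$ be the prior odds. Conditioning on $r$ multiplies the odds by $2$, so $\pi^{\mathcal G}_1=\tilde\pi^{\mathcal F}_1=\tilde\pi^{\mathcal H}_1$ has odds $2\theta$. Both $\pi^{\mathcal G}_2$ and $\pi_2$ have odds $4\theta$.

The printed folded reward has likelihood ratio $2\cdot2\theta$, so $\tilde\pi^{\mathcal F}_2$ has odds $4\theta^2$. Setting $\theta=1$ and $\theta=2$ gives the table.

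Under Definitions 5.3 and 5.4, the likelihood ratio is instead $2\cdot2\theta/\theta=4$. Hence $\pi^{\mathcal F}_2=\pi^{\mathcal H}_1$ has odds $4\theta$, in agreement with Theorem 5.5.
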